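# A Short Proof of the Transient Performance Bounds for Tube-based Robust Economic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the four non-averaged and transient performance bounds of Klöppelt, Schwenkel, Allgöwer and Müller for tube-based economic model predictive control (MPC) with and without terminal conditions. As in their work, the constraints are compact, the nominal system is strictly dissipative, and the optimal steady state is interior, exponentially reachable and locally controllable. Three of the bounds also require their dissipation inequality along the closed loop. Their continuity assumption on the value functions is not needed. All four bounds follow from one fact: after a constant is added to the terminal cost, the finite horizon value functions converge uniformly to the infinite horizon one.

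## 1. INTRODUCTION

Economic MPC minimizes a stage cost that need not measure the distance to a setpoint (see Faulwasser et al., 2018). Its long-run average cost was bounded by Amrit et al. (2011) with terminal conditions and by Grüne (2013) without them. An average says nothing about a finite time interval, so Grüne and Stieler (2014), Grüne and Panin (2015) and Grüne (2016) bounded the accumulated cost instead. Their *non-averaged* bounds compare it with the infinite horizon optimum. Their *transient* bounds compare it with the cheapest way of reaching a neighborhood of the optimal steady state in a given time.

Under disturbances, tube-based MPC keeps the real state in a fixed set around a nominal state (Mayne et al., 2005; Bayer et al., 2014; Schwenkel et al., 2019). The nominal state is chosen afresh at every step, so consecutive nominal states need not obey the nominal dynamics. Klöppelt et al. (2021), cited below as KSAM, showed that both kinds of bounds still hold. Their proof uses the turnpike property to find a window of consecutive times in which four optimal trajectories are all near the steady state, and then applies a three-part lemma comparing initial and final pieces of these trajectories. It also imports two stability theorems and a one-step cost estimate (Bayer, 2017, Theorem 4.17; Schwenkel et al., 2019, Theorems 1 and 2).

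Our contribution is a proof of Theorems 1–4 of KSAM that needs none of these results. Waiting at the steady state is free, so the optimal value at that state decreases with the horizon and has a limit. A change of the remaining horizon therefore costs almost nothing, and trajectories do not have to be synchronized. It is enough to follow one optimal trajectory to one point near the steady state. This yields uniform convergence of the value functions for both schemes at once (Lemma 2), and the performance bounds follow by telescoping.

The closest earlier argument is that of Grüne and Panin (2015), recently extended to periodic operation by Mair et al. (2026). With terminal conditions, they bound the finite horizon value from above by stopping a nearly optimal infinite trajectory close to the steady state. Without terminal conditions, Grüne (2016) and Schießl et al. (2024) use dynamic programming at a turnpike time shared by several trajectories. Convergence of value functions up to a constant is known in continuous time: see Esteve et al. (2020), who obtain the constant as a monotone limit for linear-quadratic problems, and Askovic et al. (2023) for dissipative nonlinear problems. We combine the monotone limit with the stopping argument, which then works in both directions and for both schemes. The telescoping, and the passage from non-averaged to transient bounds, follow KSAM.

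Section 2 fixes the setting and Section 3 proves three lemmas. Sections 4 and 5 treat the schemes with and without terminal conditions. Section 6 gives an example and Section 7 concludes.

*Notation:* $\mathbb N=\{1,2,\dots\}$, and $\infty\pm k=\infty$ for finite $k$. The classes $\mathcal K_\infty$, $\mathcal L$ and $\mathcal{KL}$ are the usual comparison functions. Every real sequence tending to zero lies below a function in $\mathcal L$, so it always suffices to exhibit error terms that tend to zero. An infimum over the empty set is $+\infty$.

## 2. PROBLEM SETUP

We work in the setting of KSAM. The system $x(t+1)=f(x(t),u(t),w(t))$ has disturbances $w(t)\in\mathbb W$ and constraints $(x(t),u(t))\in\mathbb Z\subseteq\mathbb R^n\times\mathbb R^m$. The input is parameterized as $u=\pi(x,v)$. Put
$$
F(z,v)=f(z,\pi(z,v),0),\qquad \mathbb Z_\pi=\{(x,v):(x,\pi(x,v))\in\mathbb Z\}.
$$
A compact robust control invariant set $\Omega$ is given, together with the tightened constraint set
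$$
\bar{\mathbb Z}=\{(z,v):(z+e,v)\in\mathbb Z_\pi\text{ for all }e\in\Omega\}.
$$
Invariance guarantees that, for $(z,v)\in\bar{\mathbb Z}$ and $w\in\mathbb W$,
$$
x-z\in\Omega\quad\Longrightarrow\quad f(x,\pi(x,v),w)-F(z,v)\in\Omega. \tag{1}
$$

The real stage cost is $L_\pi(x,v)=L(x,\pi(x,v))$. The controller uses a stage cost $\ell$, for instance $L_\pi$, its integral over the tube, or $L_\pi^{\max}(z,v)=\max_{e\in\Omega}L_\pi(z+e,v)$. The robust optimal steady state $(z_{\rm s},v_{\rm s})$ minimizes $\ell$ among all $(z,v)\in\bar{\mathbb Z}$ with $F(z,v)=z$. We choose coordinates with $z_{\rm s}=0$ and, as KSAM do, subtract a constant so that $\ell(0,v_{\rm s})=0$.

A *trajectory* of length $k\le\infty$ satisfies $z(j+1)=F(z(j),v(j))$ and $(z(j),v(j))\in\bar{\mathbb Z}$ for $0\le j<k$. The cost of its first $k$ steps is $J_k=\sum_{j<k}\ell(z(j),v(j))$. Let $\bar{\mathbb X}$ be the projection of $\bar{\mathbb Z}$ onto the states, and let $\bar{\mathbb X}_\infty\subseteq\bar{\mathbb X}$ be the set of initial states of infinite trajectories.

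**Assumption 1** (KSAM, Assumptions 1–3 and 5). The set $\bar{\mathbb Z}\subseteq\mathbb Z_\pi$ is compact and contains $(0,v_{\rm s})$ in its interior. The cost $\ell$ is Lipschitz on $\mathbb Z_\pi$ with constant $\kappa_\ell$.

**Assumption 2** (strict dissipativity; KSAM, Assumption 6). There are $\alpha\in\mathcal K_\infty$ and a bounded $\lambda:\mathbb R^n\to\mathbb R$, normalized by $\lambda(0)=0$, such that
$$
\lambda(F(z,v))-\lambda(z)\le \ell(z,v)-\alpha(\|z\|)\qquad\text{on }\bar{\mathbb Z}.
$$

**Assumption 3** (reachability and controllability; KSAM, Assumptions 8 and 9, spelled out in Schwenkel et al., 2019, Assumptions 6 and 7).

(a) There are $c_1>0$ and $\theta\in[0,1)$ such that every state in $\bar{\mathbb X}_\infty$ starts an infinite trajectory with $\|z(k)\|\le c_1\theta^k$.

(b) There are $M\in\mathbb N$ and $\alpha_{\rm c}\in\mathcal K_\infty$ such that, for all $y,y'$ in some neighborhood of $0$, the nominal system can be steered from $y$ to $y'$ in $M$ steps with
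$$
\|(z(k),v(k)-v_{\rm s})\|\le\alpha_{\rm c}(\max\{\|y\|,\|y'\|\}),\qquad 0\le k<M.
$$

Given a terminal region $\bar{\mathbb X}_{\rm f}$ and a terminal cost $V_{\rm f}$, define for $0\le N<\infty$
$$
V_N(z)=\inf\{J_N+V_{\rm f}(z(N)) : z(N)\in\bar{\mathbb X}_{\rm f}\},\qquad V_\infty(z)=\inf\,\limsup_{k\to\infty}J_k. \tag{2}
$$
The infima run over trajectories from $z$ of length $N$ and $\infty$, respectively. Like KSAM, we assume that these problems, and the one in Algorithm 1 below, have minimizers whenever they are feasible. Concatenating trajectories gives the dynamic programming principle: for $N\le\infty$ and every trajectory of finite length $k\le N$,
$$
V_N(z(0))\le J_k+V_{N-k}(z(k)), \tag{3}
$$
with equality along a trajectory that is optimal for $V_N(z(0))$.

In the scheme *without terminal conditions*, $\bar{\mathbb X}_{\rm f}=\mathbb R^n$ and $V_{\rm f}=0$. In the scheme *with terminal conditions*, we write $\bar{\mathbb X}_N=\{z:V_N(z)<\infty\}$ and always impose the following.

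**Assumption 4** (KSAM, Assumption 4). The set $\bar{\mathbb X}_{\rm f}$ is closed and contains $0$, and $V_{\rm f}$ is continuous on it. For each $z\in\bar{\mathbb X}_{\rm f}$ there is an input $v$ with
$$
(z,v)\in\bar{\mathbb Z},\qquad F(z,v)\in\bar{\mathbb X}_{\rm f},\qquad \ell(z,v)+V_{\rm f}(F(z,v))\le V_{\rm f}(z).
$$

This makes $\bar{\mathbb X}_{\rm f}\subseteq\bar{\mathbb X}$ compact. Hence $V_{\rm f}$ is bounded on $\bar{\mathbb X}_{\rm f}$ in both schemes.

**Algorithm 1.** At time $t$, let $z_t$ minimize $V_N(z)$ subject to $x(t)-z\in\Omega$. Let $v_t$ be the first input of an optimal trajectory for $V_N(z_t)$, and apply $u(t)=\pi(x(t),v_t)$.

We call $z_0,z_1,\dots$ a *closed-loop sequence*; it is defined as long as $V_N(z_t)<\infty$. KSAM write $z_N^*(0|t)$ for $z_t$. By (1), the state $z_t^+=F(z_t,v_t)$ is a candidate at time $t+1$, so
$$
V_N(z_{t+1})\le V_N(z_t^+). \tag{4}
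$$
This observation, also used by Schwenkel et al. (2019), is all that the four theorems need from the tube construction. They therefore hold for every disturbance sequence.

**Assumption 5** (KSAM, Assumption 7). For the horizons under consideration, every closed-loop step from a state $z_t\in\bar{\mathbb X}_\infty$ satisfies
$$
\lambda(z_{t+1})-\lambda(z_t)\le\ell(z_t,v_t)-\alpha(\|z_t\|). \tag{5}
$$

Our assumptions are those used by KSAM, slightly weakened in places. For example, dissipativity need only be strict in the state. Finally, the closed-loop costs and the transient benchmark are
$$
J_T^{\rm cl}=\sum_{t<T}\ell(z_t,v_t),\qquad J_\infty^{\rm cl}=\limsup_{T\to\infty}J_T^{\rm cl},
$$
$$
J^*_{T,\kappa}(z)=\inf\{J_T:\text{trajectories of length $T$ with } z(0)=z,\ \|z(T)\|\le\kappa\}.
$$

## 3. PRELIMINARY RESULTS

This section covers both schemes under Assumptions 1–3. Summing the dissipation inequality along a trajectory gives
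$$
\sum_{j<k}\alpha(\|z(j)\|)\le J_k+\lambda(z(0))-\lambda(z(k)). \tag{6}
$$

We first normalize the terminal cost. Waiting one step at $0$ is free, so $V_{N+1}(0)\le V_N(0)\le V_{\rm f}(0)$. By (6), this sequence is bounded below, so it converges. Subtracting its limit from $V_{\rm f}$ changes neither Algorithm 1, nor $V_\infty$, nor any assumption. We may thus assume that
$$
V_N(0)\downarrow0\qquad(N\to\infty). \tag{7}
$$
In the scheme without terminal conditions, $V_{\rm f}$ is now a constant.

Next we fix some constants. By Assumptions 1 and 3(b), there is $\rho>0$ such that every $y$ with $\|y\|\le\rho$ has two *connecting trajectories* of length $M$, from $y$ to $0$ and from $0$ to $y$. Each costs at most $M\kappa_\ell\alpha_{\rm c}(\|y\|)$. By Assumption 3(a), there is then $K\in\mathbb N$ such that every state in $\bar{\mathbb X}_\infty$ is joined to $0$ by a trajectory of length $K$. Choose a number $c$ and a function $\gamma\in\mathcal K_\infty$ with
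$$
c>K\max_{\bar{\mathbb Z}}|\ell|+2\sup|\lambda|+\sup_{\bar{\mathbb X}_{\rm f}}|V_{\rm f}|,\qquad \gamma\ge M\kappa_\ell\alpha_{\rm c},\qquad\gamma(\rho)\ge2c.
$$
For $z\in\bar{\mathbb X}_\infty$ we then have
$$
|V_N(z)|\le c\quad\text{if }K\le N\le\infty,\ \text{ or if }N<K\text{ and }V_N(z)<\infty. \tag{8}
$$
The lower bound comes from (6). For the upper bound, steer to $0$ and wait if $N\ge K$, and use any feasible trajectory otherwise. Moreover, (3) applied to the two connecting trajectories gives
$$
V_{j+M}(0)-\gamma(\|y\|)\le V_j(y)\le V_{j-M}(0)+\gamma(\|y\|) \tag{9}
$$
for $\|y\|\le\rho$ and $M\le j\le\infty$.

The first lemma collects elementary bounds on $\lambda$ and $V_\infty$.

**Lemma 1.** *Let Assumptions 1–3 hold. Then:*

(i) $|\lambda(z)|\le\gamma(\|z\|)$ *for all $z$.*

(ii) $V_\infty(z)+\lambda(z)\ge\alpha(\|z\|)$ *on $\bar{\mathbb X}_\infty$, and $V_\infty(0)=0$.*

(iii) $V_\infty(z(0))\le J_k+\gamma(\|z(k)\|)$ *for every trajectory of finite length $k\ge0$ that starts in $\bar{\mathbb X}_\infty$.*

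*In particular,*
$$
|V_\infty(z)|\le\gamma(\|z\|)\qquad\text{on }\bar{\mathbb X}_\infty. \tag{10}
$$

**Proof.** (i) If $\|z\|\le\rho$, apply (6) to the two connecting trajectories. Otherwise $|\lambda(z)|\le c\le\gamma(\|z\|)$.

(ii) Along an optimal infinite trajectory from $z$, the sums in (6) stay bounded. Hence $z(k)\to0$, and $\lambda(z(k))\to0$ by (i). Keep only the first summand in (6) and take the upper limit as $k\to\infty$. This proves the inequality. It gives $V_\infty(0)\ge0$, and waiting at $0$ gives $V_\infty(0)\le0$.

(iii) If $\|z(k)\|\le\rho$, use (3) and (9) with infinite horizon. Otherwise (8) and (6) give $V_\infty(z(0))-J_k\le2c\le\gamma(\|z(k)\|)$.

The bound (10) follows from (i), (ii), and (iii) with $k=0$. ∎

The next lemma is the core of the proof.

**Lemma 2.** *Let Assumptions 1–3 hold. For either scheme there are $\delta\in\mathcal L$ and $N_0\ge K$ such that:*

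(i) $|V_N(z)-V_\infty(z)|\le\delta(N)$ *for all $N\in\mathbb N$ and all $z\in\bar{\mathbb X}_\infty$ with $V_N(z)<\infty$.*

(ii) *If $N\ge N_0$ and $V_N(z)\le2c$, then $z\in\bar{\mathbb X}_\infty$.*

**Proof.** Put $p=\lfloor(N-M)/2\rfloor$ and $r=\alpha^{-1}(3c/p)$. Choose $N_0\ge K$ so that $p\ge1$ and $r\le\rho$ whenever $N\ge N_0$. For such an $N$, let $(P,Q)$ be either $(N,\infty)$ or $(\infty,N)$, and let $z$ be any state with $V_Q(z)\le2c$.

Along an optimal trajectory for $V_Q(z)$, inequality (6) gives
$$
\sum_{j<Q}\alpha(\|z(j)\|)\le V_Q(z)+c\le3c.
$$
So there is $k<p$ such that $y=z(k)$ satisfies $\|y\|\le r$. Both $P-k$ and $Q-k$ are at least $p+M$. Hence (9), (7) and $V_\infty(0)=0$ yield
$$
V_{P-k}(y)\le V_p(0)+\gamma(r),\qquad V_{Q-k}(y)\ge-\gamma(r).
$$
Apply (3) to the first $k$ steps, as an inequality for $P$ and as an equality for $Q$. The cost $J_k$ cancels, leaving
$$
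V_P(z)-V_Q(z)\le V_{P-k}(y)-V_{Q-k}(y)\le V_p(0)+2\gamma(r). \tag{11}
$$

With $P=\infty$, this shows $V_\infty(z)<\infty$, which proves (ii). If $z\in\bar{\mathbb X}_\infty$, then (8) permits both choices of $(P,Q)$, so $|V_N(z)-V_\infty(z)|\le V_p(0)+2\gamma(r)$. This bound does not depend on $z$ and tends to zero as $N\to\infty$. For $N<N_0$, (8) gives the bound $2c$. This proves (i). ∎

The last lemma converts non-averaged bounds into transient ones. Its proof is a practical Lyapunov argument of the kind used by Grüne and Stieler (2014). We apply it to $V_\infty+\lambda$, which depends neither on the horizon nor on the scheme.

**Lemma 3.** *Let Assumptions 1–3 and 5 hold. There is $\omega\in\mathcal K_\infty$, depending only on $\alpha$, $\gamma$ and $c$, with the following property. Let $T\in\mathbb N$ and $\eta\ge0$, and suppose a closed-loop sequence $z_0,\dots,z_T\in\bar{\mathbb X}_\infty$ satisfies*
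$$
\ell(z_t,v_t)\le V_\infty(z_t)-V_\infty(z_{t+1})+\eta,\qquad 0\le t<T. \tag{12}
$$
*Then, for every $\kappa\ge0$,*
$$
V_\infty(z_0)-V_\infty(z_T)\le J^*_{T,\kappa}(z_0)+\gamma(\kappa)+\omega(\eta)+\omega(1/T). \tag{13}
$$

**Proof.** Lemma 1(iii) gives $V_\infty(z_0)\le J^*_{T,\kappa}(z_0)+\gamma(\kappa)$, so it remains to bound $-V_\infty(z_T)$. By Lemma 1 and (8), the function $\tilde V=V_\infty+\lambda$ satisfies
$$
\alpha(\|z\|)\le\tilde V(z)\le\min\{2\gamma(\|z\|),2c\}\qquad\text{on }\bar{\mathbb X}_\infty.
$$
Adding (5) and (12) gives $\tilde V(z_{t+1})\le\tilde V(z_t)-\alpha(\|z_t\|)+\eta$.

Put $s=\eta+2c/T$ and $b(s)=2\gamma(\alpha^{-1}(s))+s$. If $\alpha(\|z_t\|)\ge s$, then $\tilde V$ drops by at least $2c/T$ in this step. Otherwise $\tilde V(z_{t+1})\le b(s)$. By induction,
$$
\tilde V(z_t)\le\max\{2c(1-t/T),\,b(s)\},\qquad 0\le t\le T.
$$
Thus $\alpha(\|z_T\|)\le b(s)$, and (10) gives $-V_\infty(z_T)\le\gamma(\alpha^{-1}(b(s)))$. Since $s\le(1+2c)\max\{\eta,1/T\}$, we can take $\omega(a)=\gamma(\alpha^{-1}(b((1+2c)a)))$. ∎

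**Remark 1.** The theorems do not require a rate in (7), but one is available. Let $N>M$ be so large that $r=\alpha^{-1}(2c/(N-M))\le\rho$, and let $N\le N'<\infty$. By (6), an optimal trajectory for $V_{N'}(0)$ has $\|z(k)\|\le r$ at some time $k\ge N'-N+M$. Its first $k$ steps cost at least $\lambda(z(k))\ge-\gamma(r)$. Replacing them by the connecting trajectory from $0$ to $z(k)$ gives
$$
V_N(0)\le V_{N'-k+M}(0)\le V_{N'}(0)+2\gamma(r).
$$
Letting $N'\to\infty$ shows $V_N(0)\le2\gamma(r)$, which makes (11) explicit.

## 4. PERFORMANCE RESULTS WITH TERMINAL CONDITIONS

The theorems carry the same numbers as in KSAM. We start with the non-averaged bound.

**Theorem 1.** *Let Assumptions 1–5 hold. There is $\delta_1\in\mathcal L$ such that, for all $N\in\mathbb N$ and $z_0\in\bar{\mathbb X}_N$, the scheme with terminal conditions is recursively feasible and*
$$
J_\infty^{\rm cl}\le V_\infty(z_0)+\delta_1(N).
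$$

**Proof.** Appending inputs from Assumption 4, as in Amrit et al. (2011), shows that $V_N\le V_{N-1}$ and $\bar{\mathbb X}_N\subseteq\bar{\mathbb X}_\infty$. With (4) and (3), we obtain
$$
V_N(z_{t+1})\le V_N(z_t^+)\le V_{N-1}(z_t^+)=V_N(z_t)-\ell(z_t,v_t). \tag{14}
$$
In particular, every $z_t$ lies in $\bar{\mathbb X}_N$. Summing (14) and applying Lemma 2(i) at both ends gives
$$
J_T^{\rm cl}\le V_N(z_0)-V_N(z_T)\le V_\infty(z_0)-V_\infty(z_T)+2\delta(N). \tag{15}
$$
The middle term is at most $2c$ by (8). Summing (5) therefore gives $\sum_{t<T}\alpha(\|z_t\|)\le3c$ for every $T$. Hence $z_T\to0$, and $V_\infty(z_T)\to0$ by (10). The claim follows from (15) with $\delta_1=2\delta$. ∎

The transient bound needs only one application of Lemma 3.

**Theorem 2.** *Let Assumptions 1–5 hold and let $\beta\in\mathcal{KL}$. There are $\delta_1,\delta_2\in\mathcal L$ such that the scheme with terminal conditions satisfies*
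$$
J_T^{\rm cl}\le J^*_{T,\kappa}(z_0)+\delta_1(N)+\delta_2(T),\qquad\kappa=\beta(\|z_0\|,T),
$$
*for all $N,T\in\mathbb N$ and $z_0\in\bar{\mathbb X}_N$.*

**Proof.** By (14) and Lemma 2(i), inequality (12) holds with $\eta=2\delta(N)$. Let $D=\max_{z\in\bar{\mathbb X}}\|z\|$. Inserting (13) into (15) gives
$$
J_T^{\rm cl}\le J^*_{T,\kappa}(z_0)+\big[\eta+\omega(\eta)\big]+\big[\gamma(\beta(D,T))+\omega(1/T)\big].
$$
The first bracket depends only on $N$, the second only on $T$, and both tend to zero. ∎

**Remark 2.** KSAM take $\beta$ from a stability estimate, so that the closed loop itself ends in the ball of radius $\kappa$. Theorem 2 holds for every $\beta$. It therefore contains their statement without using that estimate. The same applies to $\beta$ and $\epsilon_1$ in Theorem 4.

As in KSAM, the bounds pass to the real cost $\mathcal J_T^{\rm cl}=\sum_{t<T}L_\pi(x(t),v_t)$ and its upper limit $\mathcal J_\infty^{\rm cl}$.

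**Corollary 1.** *Let Assumptions 1–5 hold. If $\ell=L_\pi^{\max}$, then (15) and Theorems 1 and 2 hold with $\mathcal J^{\rm cl}$ in place of $J^{\rm cl}$. If $\ell=L_\pi$, then (15) and Theorem 2 hold for $\mathcal J_T^{\rm cl}$ after $T\kappa_\ell\max_{e\in\Omega}\|e\|$ is added on the right.*

**Proof.** Since $x(t)-z_t\in\Omega$, the difference $L_\pi(x(t),v_t)-\ell(z_t,v_t)$ is at most $0$ in the first case and at most $\kappa_\ell\max_{e\in\Omega}\|e\|$ in the second. Sum over $t$. ∎

## 5. PERFORMANCE RESULTS WITHOUT TERMINAL CONDITIONS

Without terminal conditions, the inequality $V_N\le V_{N-1}$ can fail. It holds approximately, because Lemma 2 places both functions close to $V_\infty$.

**Theorem 3.** *Let Assumptions 1–3 hold. There is $\delta_3\in\mathcal L$ such that the scheme without terminal conditions satisfies*
$$
J_T^{\rm cl}\le V_\infty(z_0)-V_\infty(z_T)+T\delta_3(N) \tag{16}
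$$
*for all $N,T\in\mathbb N$ and all closed-loop sequences with $z_0,z_T\in\bar{\mathbb X}_\infty$. If $N>N_0$, with $N_0$ from Lemma 2, then every closed loop with $z_0\in\bar{\mathbb X}_\infty$ is recursively feasible and stays in $\bar{\mathbb X}_\infty$.*

**Proof.** Let $N>N_0$ and $z_t\in\bar{\mathbb X}_\infty$. By (3) and (8),
$$
V_{N-1}(z_t^+)=V_N(z_t)-\ell(z_t,v_t)\le2c,
$$
so $z_t^+\in\bar{\mathbb X}_\infty$ by Lemma 2(ii). Then $V_N(z_{t+1})\le V_N(z_t^+)\le c$, so $z_{t+1}\in\bar{\mathbb X}_\infty$ for the same reason. This proves the last assertion.

Now Lemma 2(i), inequality (4) and $\delta(N)\le\delta(N-1)$ give
$$
\begin{aligned}
\ell(z_t,v_t)&=V_N(z_t)-V_{N-1}(z_t^+)\\
&\le V_N(z_t)-V_N(z_t^+)+2\delta(N-1)\\
&\le V_N(z_t)-V_N(z_{t+1})+2\delta(N-1)\\
&\le V_\infty(z_t)-V_\infty(z_{t+1})+4\delta(N-1).
\end{aligned} \tag{17}
$$
Summation proves (16) whenever $\delta_3(N)\ge4\delta(N-1)$. For the finitely many $N\le N_0$, we have $J_T^{\rm cl}-V_\infty(z_0)+V_\infty(z_T)\le cT+2c$, so $\delta_3(N)\ge3c$ suffices. ∎

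**Remark 3.** The condition $z_T\in\bar{\mathbb X}_\infty$ says only that the right side of (16) is finite. Under the hypotheses of KSAM it is automatic for short horizons too. Indeed, their Assumption 10 bounds $|V_N(z)-V_N(0)|$ for all $N$ and all $z\in\bar{\mathbb X}$, so $V_2$ is finite on $\bar{\mathbb X}$. Every state in $\bar{\mathbb X}$ then has an admissible successor in $\bar{\mathbb X}$, whence $z_T\in\bar{\mathbb X}=\bar{\mathbb X}_\infty$. Thus Theorem 3 contains their statement for every $N$.

**Theorem 4.** *Let Assumptions 1–3 and 5 hold, and let $\beta\in\mathcal{KL}$ and $\epsilon_1\in\mathcal L$. There are $\delta_3,\delta_4\in\mathcal L$ such that the scheme without terminal conditions satisfies*
$$
J_T^{\rm cl}\le J^*_{T,\kappa}(z_0)+T\delta_3(N)+\delta_4(T),\qquad\kappa=\max\{\beta(\|z_0\|,T),\epsilon_1(N)\},
$$
*for all $N,T\in\mathbb N$ and all closed-loop sequences $z_0,\dots,z_T$ with $z_0\in\bar{\mathbb X}_\infty$.*

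**Proof.** For $N>N_0$, the sequence stays in $\bar{\mathbb X}_\infty$, and (17) is (12) with $\eta=4\delta(N-1)$. Sum it and apply (13). With $D$ as in Theorem 2, and since $T\ge1$,
$$
J_T^{\rm cl}\le J^*_{T,\kappa}(z_0)+T\big[\eta+\omega(\eta)+\gamma(\epsilon_1(N))\big]+\big[\gamma(\beta(D,T))+\omega(1/T)\big].
$$
The two brackets tend to zero as $N\to\infty$ and $T\to\infty$, respectively. For $N\le N_0$, any two sums of $T$ stage costs differ by at most $2cT$, so $\delta_3(N)\ge2c$ suffices. ∎

**Corollary 2.** *Under their respective assumptions, Theorems 3 and 4 hold with $\mathcal J_T^{\rm cl}$ in place of $J_T^{\rm cl}$ if $\ell=L_\pi^{\max}$. If $\ell=L_\pi$, they hold for $\mathcal J_T^{\rm cl}$ after $T\kappa_\ell\max_{e\in\Omega}\|e\|$ is added on the right.*

**Proof.** Sum the stagewise estimates from the proof of Corollary 1. ∎

## 6. EXAMPLE

A scalar example shows that Lemma 2 needs the normalization (7). Take $x(t+1)=u(t)+w(t)$ with $\pi(x,v)=v$ and
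$$
\mathbb Z=[-2,2]\times[-1,1],\qquad\mathbb W=\Omega=[-0.1,0.1],\qquad\ell(z,v)=3z^2-v^2.
$$
Then $F(z,v)=v$, $\bar{\mathbb Z}=[-1.9,1.9]\times[-1,1]$ and $(z_{\rm s},v_{\rm s})=(0,0)$. For $\lambda(z)=-2\min\{z^2,4\}$ we have $\ell(z,v)+\lambda(z)-\lambda(v)=z^2+v^2$ on $\bar{\mathbb Z}$. Assumptions 1–3 hold with $M=1$. A trajectory from $z\in\bar{\mathbb X}$ costs
$$
J_N=3z^2+2\sum_{k=0}^{N-2}v(k)^2-v(N-1)^2.
$$
Hence $V_\infty(z)=3z^2$, whereas the problem without terminal conditions has value $3z^2-1$ for every $N\ge1$. The gap comes from the last input and does not shrink as $N$ grows. It is the same for all initial states, so the controller does not see it. The normalization sets $V_{\rm f}=1$ and removes it.

## 7. CONCLUSION

Under strict dissipativity, reachability and local controllability, the normalized value functions of both tube-based schemes converge uniformly to $V_\infty$. The proof uses a monotone limit at the steady state and a single visit of an optimal trajectory to its neighborhood. Telescoping gives the finite-time non-averaged estimates. With dissipation along the closed loop, the infinite horizon and transient bounds of KSAM follow as well.
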